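\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\sgn}{sgn}

\title{$k$-means from a Random Partition Recovers Communities\\ Near the Information Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the DER algorithm of Kozdoba and Mannor, started from a uniformly random partition, exactly recovers a dense two-block $p,q$-stochastic block model once $p-q\ge(\log N)^K/\sqrt N$, where $K$ is an absolute constant. The same holds for ordinary $k$-means on the rows of the adjacency matrix. The original guarantee for DER required $p-q\ge N^{-1/4+\epsilon}$, and no algorithm succeeds when $p-q=o(\sqrt{\log N/N})$. Near this limit the algorithm runs for an unbounded number of iterations, most of which are spent fitting noise. The main step of the proof shows that this fitting cannot finish quickly: in the large $N$ limit without communities, the fraction of vertices that move at iteration $t$ is at least a fixed power of $1/t$.
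\end{abstract}

\section{Introduction}

Community detection asks for a partition of a graph into well connected groups. One of the simplest approaches is to attach a vector to each vertex, split the vertices at random, and run $k$-means. The Diffusion Entropy Reducer (DER) of Kozdoba and Mannor \cite{KM} is of this kind, with the distributions of short random walks as vectors. It does very well on benchmarks, and \cite{KM} proposed an explanation: a random partition of $N$ vertices has correlation of order $N^{-1/2}$ with the truth, and $k$-means amplifies this correlation. They proved this for the stochastic block model (SBM) in the range where one iteration suffices. For dense graphs that range is $p-q\ge N^{-1/4+\epsilon}$, whereas communities remain recoverable down to $p-q\asymp\sqrt{\log N/N}$.

In this paper we close this gap up to a power of $\log N$. The algorithm is left unchanged. It has no spectral initialization or sample splitting, and it is run once.

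The obstacle comes from the hard assignments, since only vertices near the decision boundary can respond to a weak signal. Let $\lambda\asymp(p-q)\sqrt N$ be the signal-to-noise ratio. Heuristically, iteration $t$ multiplies the correlation by $\lambda^2\rho_t$, where $\rho_t$ is the density of vertices at the boundary. Meanwhile the algorithm approaches a spurious fixed point, and $\rho_t$ decays. If $\lambda$ is a power of $N$, a bounded number of iterations is enough and the decay is irrelevant. For smaller $\lambda$ its rate decides the outcome. Geometric decay would cap the total gain at $\exp(O(\log^2\lambda))$, which is far below $\sqrt N$ for polylogarithmic $\lambda$. We prove that the decay is at most polynomial.

Section \ref{sec:lit} discusses related work, and Section \ref{sec:alg} describes the algorithms. Section \ref{sec:bounds} states the results and the plan of the proof. The full proofs are in the appendix.

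\section{Literature review}\label{sec:lit}

In the $p,q$-SBM considered here, the vertex set is divided into two equal parts $P_1,P_2$. Edges are independent, with probability $p$ inside the parts and $q$ between them. The threshold for exact recovery is known \cite{MNS}, and for dense graphs it has order $p-q\asymp\sqrt{\log N/N}$. Spectral methods attain this order \cite{Bop}. Purpose-built combinatorial procedures come close to it \cite{CK,CI}.

Less is known about general heuristics started at random. For dense graphs, the guarantees for the Metropolis algorithm \cite{JS} and for generic hill climbing \cite{CI} require $p-q\ge N^{-1/6+\epsilon}$ and $p-q\ge N^{-1/4+\epsilon}$ respectively. The near-optimal guarantees for Lloyd's $k$-means algorithm in \cite{LZ} and for projected power iterations in \cite{WZS} use an informative initialization. Spurious fixed points are a real danger: for sufficiently noisy high dimensional data, every approximately balanced partition is fixed by Lloyd's algorithm \cite{Led}.

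Two works are closest to ours. Goel and Sah \cite{GS} follow majority dynamics on $G(N,p)$ from a random start, using an idealized process, its linear response, and a final contraction. Our proof has the same outline. Their result assumes $pN\ge N^\epsilon$, so the gain per step is polynomial and the number of steps is bounded. Li, Fan and Wei \cite{LFW} follow approximate message passing from a random start for a growing number of steps. There the noise is Gaussian and the update is smooth and has a memory correction, so the obstacle described above does not arise.

Limit processes like ours go back to work on the Hopfield model \cite{GDM}, and for Gaussian matrices they are justified by conditioning \cite{Bol,BM}. General universality bounds such as \cite{Han} do not give what is needed here, namely precision near $N^{-1/2}$ at the start and control over $\log N/\log\log N$ discontinuous steps. We use tilting and Fourier inversion instead, in the spirit of \cite{BH}. Our lower bound on the decay is guided by the physical idea of marginal stability \cite{MW} and by the overshoot correction for discretely monitored random walks \cite{Sie}.

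\section{Algorithm}\label{sec:alg}

Let $A=(a_{ij})$ be the adjacency matrix. Write $d(j,C)$ for the number of neighbours of $j$ in a set $C$, and $d_C=\sum_jd(j,C)$. We consider DER with two clusters and walks of length one. Thus $w_i$ is the uniform measure on the neighbours of $i$, and
\[
\mu_C(j)=d(j,C)/d_C,\qquad D(w,\mu)=\sum_jw(j)\log\mu(j).
\]
DER starts from a uniformly random partition $C_+,C_-$ into halves and repeats two steps until the partition stops changing:
\begin{enumerate}
\item Compute $\mu_{C_+}$ and $\mu_{C_-}$.
\item Put every vertex $i$ in the part $C$ with the larger value of $D(w_i,\mu_C)$.
\end{enumerate}
By \emph{Lloyd's algorithm} we mean the procedure with the same start that averages the rows of $A$ over each part and assigns every row to the nearer average in Euclidean distance. Ties are broken arbitrarily.

The two algorithms have a common form. Assume throughout that $c_0\le q<p\le1-c_0$ for a fixed $c_0>0$, and put $\ell=\log N$. For vectors in $\mathbb R^N$ set $\ip uv=N^{-1}\sum_iu_iv_i$, $\|u\|^2=\ip uu$ and $\bar u=\ip u\one$. Let $\sigma$ and $x$ be the sign vectors of the true and the current partition. With $\bar p=(p+q)/2$ and $\varsigma^2=\bar p(1-\bar p)$, define
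\[
Y=\frac{A-\bar p\one\one^T}{\varsigma\sqrt N}=W+\frac\lambda N\sigma\sigma^T-\iota I,\qquad
W=\frac{A-\EE A}{\varsigma\sqrt N},\qquad \lambda=\frac{(p-q)\sqrt N}{2\varsigma},
\]
where $\iota=p/(\varsigma\sqrt N)$. Put $h^\circ=Y\one$, $h=Yx$ and $\nu=\bar p\sqrt N/\varsigma$.

\begin{lem}\label{lem:form}
Suppose that every vertex has a neighbour in each part. Then the next partition is $\sgn(Yy+\vartheta\one)$, where for Lloyd's algorithm
\begin{equation}\label{eq:lloyd}
f_\pm=\frac{h^\circ\pm h}{1\pm\bar x},\qquad y=\frac{f_+-f_-}2,\qquad\vartheta=\frac{\|f_-\|^2-\|f_+\|^2}4,
\end{equation}
and for DER
\begin{equation}\label{eq:der}
f_\pm=\frac{h^\circ-\bar h^\circ\pm(h-\bar h)}{1\pm\bar x+(\bar h^\circ\pm\bar h)/\nu},\qquad
y=\frac\nu2\log\frac{1+f_+/\nu}{1+f_-/\nu},\qquad\vartheta=\nu\bar y.
\end{equation}
For DER, the formulas for $y$ and $\vartheta$ in \eqref{eq:lloyd} hold with errors $O(\ell(f_+^2+f_-^2)/\sqrt N)$, entrywise, and $O(\ell\ip\one{|f_+|^3+|f_-|^3}/\sqrt N)$.
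\end{lem}

\section{Analytic bounds}\label{sec:bounds}

\begin{thm}\label{thm:main}
There is an absolute constant $K$ with the following property. Fix $c_0>0$, and suppose that $c_0\le q<p\le1-c_0$ and
\[
p-q\ge\frac{(\log N)^K}{\sqrt N}.
\]
Then, with probability tending to $1$, DER and Lloyd's algorithm both terminate at the partition $\{P_1,P_2\}$. The number of iterations is bounded above and below by constant multiples of $\log N/\log\lambda$.
\end{thm}

The probability is over the graph and the initial partition. The running time is $O(N^2\log N/\log\log N)$, and it is linear in the number of edges when $p-q\ge N^{-1/2+\epsilon}$. The proof uses compactness and gives no explicit value of $K$. We do not determine the best exponent, and we do not treat sparse graphs.

The second result concerns the process that describes one vertex while the signal is negligible. Let $X_0$ be a uniform sign and let $g_0,g_1,\ldots$ be standard Gaussians, all independent. Given $X_0,\ldots,X_t$, let $\hat X_0,\ldots,\hat X_t$ be their Gram--Schmidt orthonormalization in $L^2$. Let $G$ be the linear isometry with $G\hat X_s=g_s$, and $G^*f=\sum_s\EE[fg_s]\hat X_s$ its adjoint. Set
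\begin{equation}\label{eq:limit}
O_t=G^*X_t,\quad H_t=X_t+O_t,\quad\xi_t=GH_t,\quad Z_t=\xi_t+H_t,\quad X_{t+1}=\sgn Z_t.
\end{equation}
Here $X_t$ is the label of the vertex and $Z_t$ is its score. Inductively, $Z_t$ is a positive multiple of $g_t$ plus a function of $X_0,g_0,\ldots,g_{t-1}$. Hence every finite sign pattern has positive probability, and the construction is well defined. Put $\delta_t=\PP(X_t\ne X_{t-1})$.

\begin{thm}\label{thm:slow}
We have $\sum_t\delta_t<\infty$, but there is a constant $K'$ such that $\delta_t\ge(t+1)^{-K'}$ for all $t\ge1$.
\end{thm}

The proof of Theorem \ref{thm:main} has three parts. The first is Theorem \ref{thm:slow}. At late times the score is close to a Gaussian walk killed at zero, whose next variance is proportional to the mass just killed. This feedback pins the slope at zero of the density of surviving scores. On the other hand, the walk is checked only at discrete times, and its overshoots raise the slope at every scale that is crossed in few steps. Fast convergence would make these two effects contradict each other.

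The second part shows that the vertices of the actual graph behave like independent ones, up to a controlled factor in probability, even though all iterations use the same edges. The third part follows the correlation with $\sigma$. By Theorem \ref{thm:slow}, each multiplication by $Y$ increases the errors by only a power of $\log N$. It increases the correlation by $\lambda$ divided by such a power, so the correlation stays ahead.

\appendix
\section{Proofs}

Besides standard concentration inequalities, we use the following facts.
\begin{itemize}
\item Under a centered Gaussian measure, symmetric convex events are positively correlated \cite{Roy}.
\item Translating a symmetric event by a vector $v$ multiplies its standard Gaussian measure by at least $e^{-|v|^2/2}$ (the Cameron--Martin inequality).
\item Increasing functions of a Gaussian vector with nonnegative covariances are positively correlated \cite{Pitt}.
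\item If unit vectors $w_e$ and weights $c_e>0$ satisfy $\sum c_ew_ew_e^T=I$, then $\int\prod f_e(w_e\cdot x)^{c_e}dx\le\prod(\int f_e)^{c_e}$ for all $f_e\ge0$ (the geometric Brascamp--Lieb inequality \cite{Ball}).
\end{itemize}
The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Lemma \ref{lem:form}}

For Lloyd's algorithm we may use the rows of $Y$. Their averages over the parts are $f_\pm/N$, and expanding the squared distances gives \eqref{eq:lloyd}.

For DER, $2d(j,C_\pm)=\bar pN(1\pm\bar x)+\varsigma\sqrt N(h^\circ\pm h)_j$. Hence $N\mu_{C_\pm}=1+f_\pm/\nu\ge1/N$, and the decision is the sign of $Ay=\varsigma\sqrt N(Yy+\nu\bar y\one)$. Since $\bar f_\pm=0$, setting $F(a)=\log(1+a)-a$ gives
\begin{equation}\label{eq:theta}
\vartheta=\tfrac12\nu^2\ip\one{F(f_+/\nu)-F(f_-/\nu)}.
\end{equation}
Finally, $F(a)=O(\ell a^2)$ and $F(a)=-a^2/2+O(\ell|a|^3)$ for $a\ge-1+1/N$. \qed

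\subsection{The limit process}

In this subsection and the next, inner products and unmarked norms are those of $L^2$. Let $\mathcal X$ be the closed span of the $X_t$. Put $\Delta_t=X_t-X_{t-1}$ and $\tau_t=\delta_1+\dots+\delta_t$, and write $O_t=\sum_{s<t}\kappa_{ts}X_s$. A \emph{flip at $t$} is the event $\Delta_t\ne0$. For $1\le s\le\infty$, let $E_s$ be the event that $X_r=1$ for all $r<s$ and $X_r=-1$ for all finite $r\ge s$.

The norm $\|G^*f\|$ is the maximum of $\EE f\gamma$ over standard Gaussians $\gamma$ in the closed span of the $g_s$. H\"older's inequality therefore gives
\begin{equation}\label{eq:level}
\|O_t-O_r\|\le C|\tau_t-\tau_r|^{0.9}.
\end{equation}
A variable with a large atom is bounded away from every standard Gaussian, so
\begin{equation}\label{eq:atom}
\|G^*f\|\le(1-c(m))\|f\|\quad\text{if $f$ has an atom of mass at least $m>0$.}
\end{equation}

\begin{lem}\label{lem:basic}
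\begin{enumerate}
\item[(a)] $\|H_t\|$ is strictly increasing, $\tau_\infty<\infty$, and $\ip{H_t-H_r}{H_t}\ge c(\tau_t-\tau_r)$ for $r<t$.
\item[(b)] On an interval of indices where $\tau$ varies by at most $u$, the oscillation of $\xi$ exceeds $x\sqrt u$ with probability at most $Ce^{-cx^2}$.
\item[(c)] $\kappa_{ts}\ge0$, $\ip{X_s}{X_t}\ge0$, $\PP(E_\infty)>0$ and $\sum_s\kappa_{ts}\le C$.
\item[(d)] If $\PP(E_s)>0$, there is $\mathsf e_s\in\mathcal X$ with $\|\mathsf e_s\|\le C\PP(E_s)^{-1/2}$ such that $\ip{H_r}{\mathsf e_s}$ equals $1$ for $r<s$ and $-1$ for $r\ge s$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $\ip{X_s}{Z_t}=\ip{H_s}{H_t}$. Therefore $\ip{H_{t+1}-H_t}{H_t}=\ip{\Delta_{t+1}}{Z_t}\ge0$. Applying \eqref{eq:atom} with $m=1/3$,
\[
\|H_{t+1}\|^2-\|H_t\|^2\ge\|(I+G^*)\Delta_{t+1}\|^2\ge c\delta_{t+1}.
\]
Now use $\|H_t\|\le2$ and $2\ip{H_t-H_r}{H_t}\ge\|H_t\|^2-\|H_r\|^2$.

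(b) Since $\|\xi_t-\xi_r\|^2\le16|\tau_t-\tau_r|$, this follows from Sudakov--Fernique comparison with Brownian motion and Gaussian concentration.

(c) The Gaussians $\zeta_s=GX_s$ have the same covariances as the $X_s$, and
\[
Z_t=\zeta_t+X_t+\sum_{s<t}\kappa_{ts}(\zeta_s+X_s).
\]
Suppose the first two claims hold before time $t$. Then $X_0,\ldots,X_t$ are increasing functions of $(X_0,\zeta_0,\ldots,\zeta_{t-1})$. By Gaussian integration by parts, $\kappa_{ts}$ is the derivative of $\EE X_t$ under a shift of $\zeta_s$, so it is nonnegative. The $X_s$ are centered by symmetry, so Pitt's theorem gives $\ip{X_s}{X_t}\ge0$.

It follows that $E_\infty$ holds whenever $X_0=1$ and $\sup_t|\xi_t|<1$. This has positive probability by (b) and the Gaussian correlation inequality. On $E_\infty$ we have $O_t=\sum_s\kappa_{ts}$, while $\|O_t\|\le1$. This proves the last claim.

(d) Every $f\in\mathcal X$ is constant on each $E_s$. By \eqref{eq:atom} with $m=\PP(E_\infty)$, the operator $I+G^*$ has a bounded inverse on $\mathcal X$. Let $\mathsf e_s$ represent the functional that takes $f$ to the value of $(I+G^*)^{-1}f$ on $E_s$.
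\end{proof}

The next lemma says that a vertex which has just moved is far from the boundary.

\begin{lem}\label{lem:return}
There are $t_*$ and $u_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] If there is a flip at $s>t_*$ and $|\xi_r-\xi_{s-1}|\le0.2$ for $s\le r\le t$, then $X_sZ_r\ge0.2$ for these $r$.
\item[(b)] If $t>t_*$ and $0<\tau_t-\tau_r\le u_0$, then $\PP(X_r\ne X_t)\ge(\tau_t-\tau_r)/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Almost surely $X_t$ is eventually equal to some $X_\infty$. Define $O_\infty$ and $H_\infty$ by \eqref{eq:limit}. Regard $(\kappa_{tr})_r$ as a measure on the compact space $\{0,1,\ldots,\infty\}$. Every subsequential limit $a$ satisfies $\sum_{r\le\infty}a_rX_r=O_\infty$.

The limit is unique. Indeed, suppose that $\sum_{r\le\infty}c_rX_r=0$ with $c$ absolutely summable. All finite sign patterns occur, so $\sum_{r\le n}|c_r|\le\sum_{r>n}|c_r|$ for every $n$. Thus $\sum_{r<\infty}|c_r|\le|c_\infty|$. But also $\sum c_rH_r=0$, and $\|H_r\|<\|H_\infty\|$ for finite $r$. Hence $c=0$.

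By Lemma \ref{lem:basic}(c), $a_\infty\le\ip{O_\infty}{X_\infty}\le\|G^*X_\infty\|\le\sqrt{2/\pi}$. Consequently
\[
\limsup_{r,s\to\infty}\|O_r-O_s\|_\infty\le2a_\infty<1.6.
\]
In (a) we have $X_sZ_{s-1}\ge0$. As long as $X_r=X_s$, we also have $X_s(Z_r-Z_{s-1})\ge2-1.6-0.2$. Induction on $r$ proves (a).

For (b), take $u_0<\delta_{t_*+1}$, so that $r>t_*$. Let $n$ count the flips in $(r,t]$, and put $u=\EE n=\tau_t-\tau_r$. If $n>j\ge1$, then (a) shows that $\xi$ oscillates by more than $0.2$ on an interval where $\tau$ varies by at most $u/j$. So $\PP(n>j)\le Cje^{-cj/u}$. Thus $\PP(n=1)\ge u-Ce^{-c/u}\ge u/2$ for small $u_0$.
\end{proof}

\begin{lem}\label{lem:single}
Let $J_t$ be the number of dyadic intervals $[2^j,2^{j+1})$ that contain one of the numbers $\tau_t-\tau_r$, $r<t$. For all large $t$ and $0<b\le\sqrt{\delta_t}$,
\[
\PP(E_{t+1},\ |Z_t|\le3b)\ge c^{J_t}b.
\]
\end{lem}

\begin{proof}
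Put $u_r=|\tau_t-\tau_r|$ and
\[
f=-X_t\max\{u_r^{-1/2}:r<t,\ X_r\ne X_t\},\qquad\max\emptyset=0.
\]
A union bound over flips gives $\PP(|f|\ge x)\le x^{-2}$. Therefore $\|f\|^2\le2J_t$ and $\|f\|_{3/2}\le C$.

If $r<t$ and $u_r\le u_0$, Lemma \ref{lem:return}(b) gives $\ip{X_r-X_t}f\ge\sqrt{u_r}$. For all $r$, \eqref{eq:level} and the boundedness of $O_r$ give $\|O_r-O_t\|_3\le Cu_r^{0.6}$. So $\ip{H_r-H_t}f\ge\sqrt{u_r}/2$ when $r<t$ and $u_r$ is small. For the remaining $r<t$ we use Lemma \ref{lem:basic}(a). With a large constant $C_1$, the variable $f'=f-C_1H_t$ satisfies
\[
\ip{H_r-H_t}{f'}\ge\tfrac12\sqrt{u_r}\quad(r<t),\qquad|\ip{H_r-H_t}{f'}|\le Cu_r^{1/3}\quad(r>t).
\]
Let $\mathcal B$ be the event
\[
|\xi_t|\le b,\qquad|\xi_r-\xi_t|\le C_2\sqrt{u_r}\ \ (r<t),\qquad|\xi_r-\xi_t|\le0.1\ \ (r>t).
\]
Group the indices $r<t$ by dyadic interval. For large $C_2$ and $t$, Lemma \ref{lem:basic}(b) and the Gaussian correlation inequality give $\PP(\mathcal B)\ge cb2^{-J_t}$.

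Let $k_r$ be the value of $H_r$ on $E_\infty$. By \eqref{eq:level}, $|k_r-k_t|\le C\sqrt{u_r}$. Take $v=C_3f'+a\mathsf e_\infty$, where $a$ is chosen so that $k_t+\ip{H_t}v=-2b$. Then $a=O(1)$ and $\|v\|^2\le CJ_t$.

Shifting each $g_s$ by $\ip{\hat X_s}v$ shifts $\xi_r$ by $\ip{H_r}v$. Choose $C_3$ large. On the shifted copy of $\mathcal B$ we then have $\xi_r+k_r>0$ for $r<t$, since $b\le\sqrt{u_r}$, and $-3b\le\xi_t+k_t\le-b$. If also $X_0=1$, the first flip is at $t+1$. For large $t$, Lemma \ref{lem:return}(a) excludes further flips. The Cameron--Martin inequality finishes the proof.
\end{proof}

Since $J_t\le C+\log_2(1/\delta_t)$, there is $K_0\ge1$ such that
\begin{equation}\label{eq:power}
\PP(E_{t+1})\ge\delta_t^{K_0}\ \text{ for large }t,\qquad\delta_{t+1}\ge\delta_t^{K_0}\ \text{ for all }t\ge1.
\end{equation}

\subsection{Theorem \ref{thm:slow}}

We first show that a killed walk with the feedback described in Section \ref{sec:bounds} cannot come to rest quickly.

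\begin{lem}\label{lem:walk}
Start a walk $B$ from a measure $\mu$ on $[0,\infty)$ of mass at most $\ve^{-12}$. Give it independent centered Gaussian steps with variances $v_1,\ldots,v_n>0$ that sum to $1$, and put $v_{n+1}=0$. Let $m_t$ be the mass that first becomes negative at step $t$. There is no sequence of such walks with $\ve\to0$ and
\[
n=\ve^{-o(1)},\qquad\max_{j\ge2}v_j=\ve^{o(1)},\qquad\sum_{t=1}^n|m_t-v_{t+1}|\le\ve.
\]
\end{lem}

\begin{proof}
Suppose there is. Put $s_t=v_{t+1}+\dots+v_n$. Let $\nu_t$, a measure of mass $m_t$, be the distribution of the overshoot $o=-B_t$ of the paths killed at $t$. Then
\begin{equation}\label{eq:over}
\int o\,d\nu_t\le\sqrt{v_t}\,m_t,\qquad
\nu_{t+1}\big([\sqrt{v_{t+1}},2\sqrt{v_{t+1}}]\big)\ge cm_t\min\big(1,\sqrt{v_{t+1}/v_t}\big).
\end{equation}
The first inequality is the bound on the mean excess of a Gaussian. For the second, let $a^2=\min(v_t,v_{t+1})$. From any nonnegative position, step $t$ lands in $[0,a]$ with at least $ca/\sqrt{v_t}$ times the probability that it lands below zero. From $[0,a]$ the stated overshoot has probability at least $c$.

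\emph{Regularity of the steps.} Put $\hat v_t=\max(v_t,\sqrt\ve)$ and $r_t=\min(1,\hat v_{t+1}/\hat v_t)\ge\sqrt\ve$. We claim that $r_{t+1}\ge c\sqrt{r_t}$. If $v_{t+1}\le\sqrt\ve$, then $r_{t+1}=1$. Otherwise \eqref{eq:over} gives $v_{t+2}\ge cv_{t+1}\sqrt{r_t}-\ve$, where $v_{t+1}\sqrt{r_t}\ge\ve^{3/4}$. This proves the claim.

Start from $j\ge2$ with $r_{j-1}\ge v_j=\ve^{o(1)}$. After $O(\log\log(1/\ve))$ further steps, during which the variances remain $\ve^{o(1)}$, we have $r_t\ge c$ from then on. In particular,
\[
s_t\le\ve^{0.01}\quad\Longrightarrow\quad r_{t-1},r_t\ge c\ \text{ and }\ s_{t-1}\le C(s_t+\sqrt\ve).
\]
Call $t$ \emph{early} if $s_t>\ve^{0.01}$, \emph{late} if $s_t<\ve^{0.1}$, and \emph{middle} otherwise. For middle $t$ we have $s_{t-1}\asymp s_t\asymp s_{t+1}$. Define
\[
b_t=(v_t/s_t)^{3/2},\qquad
\beta_j=\sum_{t\text{ middle},\ 4^{-j-1}<s_t\le4^{-j}}b_t\le C,\qquad
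\tilde\beta_i=\sum_j2^{-|i-j|}\beta_j.
\]

\emph{An identity at every scale.} Fix a smooth $\psi$, compactly supported in $(0,\infty)$, with $\int\psi=0$ and $\int y\psi(y)dy=1$. Let $p_s$ be the $N(0,s)$ density, and put
\[
\psi_\rho(y)=\rho^{-2}\psi(y/\rho),\qquad V_\rho(s,\cdot)=p_s*\psi_\rho,\qquad V_0(s,o)=\frac osp_s(o).
\]
Both $V_\rho$ and $V_0$ solve the heat equation. By scaling and Taylor's formula, for $k\le2$,
\begin{equation}\label{eq:V}
|\partial_o^kV_\rho|\le C\rho^{-2-k},\qquad|\partial_o^k(V_\rho-V_0)|\le C\rho s^{-(3+k)/2}.
\end{equation}
A path that is never killed has $\psi_\rho(-B_n)=0$. The Markov property therefore gives
\begin{equation}\label{eq:identity}
\sum_t\int V_\rho(s_t,o)\,d\nu_t=\int V_\rho(1,-x)\,d\mu(x).
\end{equation}
Replacing $V_\rho$ by $V_0$ on the right costs at most $C\rho\int(1+x^2)p_1(x)d\mu\le C\rho\log^2(1/\ve)$. Here we used the bound on the mass of $\mu$ and $\int\PP(g_0>x)d\mu\le\sum m_t\le2$. By scaling, $\int_0^1V_\rho(s,0)ds$ is a constant plus $O(\rho)$.

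Take $\rho=2^{-i}$ with $\ve^{0.08}\le\rho^2\le\ve^{0.03}$. With $\nu_0=0$ and $s_{n+1}=0$, set
\[
D_t=\int V_\rho(s_t,o)\,d\nu_t-\int_{s_{t+1}}^{s_t}V_\rho(s,0)\,ds,\qquad I_t=\int V_0(s_t,o)\,d\nu_t.
\]
We have shown that $\sum_{t=0}^nD_t=\alpha+O(\ve^c)$, where $\alpha$ does not depend on $\rho$.

By \eqref{eq:V} and $V_0(s,0)=0$, we have $D_t=I_t+O(\ve^{0.01})$ for early $t$ and $D_t=O(\ve^{0.02})$ for late $t$. For middle $t$, subtract $V_\rho(s_t,0)$ inside both integrals. This costs $O(\ve\rho^{-2})$, because $m_t$ is within $\ve$ of $s_t-s_{t+1}$. By \eqref{eq:over},
\[
\int o\,d\nu_t\le Cs_t^{3/2}(b_t+b_{t+1})+\ve,\qquad\text{and also}\qquad v_{t+1}^2\le s_t^2b_{t+1}.
\]
Use the first bound in \eqref{eq:V} when $s_t\le\rho^2$, and the second otherwise. We get
\[
D_t=I_t1_{\{s_t>\rho^2\}}+O\Big((b_t+b_{t+1})\min\Big(\frac{\sqrt{s_t}}\rho,\frac\rho{\sqrt{s_t}}\Big)+\ve^c\Big).
\]
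Summing over $t$, and recalling that $n=\ve^{-o(1)}$,
\begin{equation}\label{eq:pinned}
\sum_{t:\,s_t>4^{-i}}I_t=\alpha+O(\tilde\beta_i+\ve^c).
\end{equation}

\emph{Contradiction.} For middle $t$ we have $I_t\ge cb_t-\ve^c$. This follows from \eqref{eq:over} and $r_{t-1}\ge c$ if $v_t\ge\sqrt\ve$, and it is trivial otherwise. Let $i_0$ be the center of the allowed range of $i$. Subtracting \eqref{eq:pinned} at $i_0-m$ from \eqref{eq:pinned} at $i_0+m$ gives
\[
\sum_{|j-i_0|<m}\beta_j\le C(\tilde\beta_{i_0-m}+\tilde\beta_{i_0+m})+\ve^c,\qquad1\le m\le c\log(1/\ve).
\]
Multiply by $ae^{-am}$, where $a\in(0,1/2)$ is fixed, and sum over $m$. For $\Omega=\sum_je^{-a|j-i_0|}\beta_j$ we obtain $\Omega/2\le Ca\Omega+\ve^{c(a)}$, with $C$ independent of $a$. So for small $a$, $\Omega$ is at most a positive power of $\ve$. But some middle $t$ with $s_t\asymp4^{-i_0}$ has $v_t\ge cs_t/n$. Hence $\Omega\ge cn^{-3/2}=\ve^{o(1)}$, a contradiction.
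\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Summability is in Lemma \ref{lem:basic}. If the lower bound fails, there is a sequence $T\to\infty$ along which $\eta=\delta_{T+1}$ satisfies $T=\eta^{-o(1)}$. Write $\lessapprox$ for inequality up to a factor $\eta^{-o(1)}$. Put $s_t=\tau_T-\tau_t$ and $l=\log(1/\eta)$. We construct walks forbidden by Lemma \ref{lem:walk}.

\emph{Step 1: a time window.} Call $t<T$ \emph{major} if $\delta_{t+1}\ge s_t/(2T)$. The index $T-1$ is major, and the first major $t\ge r$ has $s_t\ge s_r/2$. By \eqref{eq:power}, every major $t$ satisfies
\begin{equation}\label{eq:major}
s_{t+1}+\eta\ge\delta_{t+2}\ge(s_t/2T)^{K_0}.
\end{equation}
We claim that for a small fixed $a>0$, the number of major indices with $\eta^{1/3}\le s_t\le\eta^a$ tends to infinity.

Suppose it is bounded along a subsequence. By \eqref{eq:major}, there is a first major $t$ with $s_t\le\eta^{1/(4K_0)}$, and it has $s_t\ge\eta^{1/3}$. For $r\le t$ we have $s_r/(2T)\le\tau_{t+1}-\tau_r\le s_r$. Each such $s_r$ either exceeds $\eta^a$ or is within a factor $2$ of one of boundedly many values. Thus $J_{t+1}\le(a+o(1))\log_2(1/\eta)$. Lemma \ref{lem:single} gives $2s_t\ge\delta_{t+2}\gtrapprox\eta^{Ca}\sqrt{s_t}$, which is false for small $a$.

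By the claim, there are three major indices whose values of $s_t$ lie in $[\eta^{1/3},\eta^a]$ and agree up to $\eta^{o(1)}$. Let $t_0$ be the second, and put $S=s_{t_0}$. Then $\delta_t\lessapprox S$ for $t_0\le t\le T+1$. Moreover $\delta_{t_0+1}\gtrapprox S$, and $\delta_t\gtrapprox S$ for some $t\in[t_0+2,T]$.

\emph{Step 2: anticoncentration given the labels.} Let $t'$ be the first major index with $s_{t'}\le l^{-2}$, and put $r_*=t'+2$. Then $r_*\to\infty$. By \eqref{eq:major} and \eqref{eq:power}, $\delta_{r_*}\ge\PP(E_{r_*})\gtrapprox1$, and in particular $r_*<t_0$. Put $v=(\mathsf e_\infty-\mathsf e_{r_*})/2$, so that $\|v\|\lessapprox1$. The standard Gaussian $\gamma=Gv/\|v\|$ gives a decomposition
\[
\xi_r=\xi_r'+1_{\{r\ge r_*\}}\gamma/\|v\|,\qquad\gamma\text{ independent of }(X_0,\xi').
\]
Also write
\begin{equation}\label{eq:incr}
Z_t-Z_{t-1}=\Delta_t+2\sqrt{\delta_t}\,g_t+\varphi_t+\chi_t,
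\end{equation}
where $\varphi_t=G^*\Delta_t$ is a function of $X_0,\ldots,X_{t-1}$, and $\chi_t=G(\Delta_t-2\sqrt{\delta_t}\hat X_t+\varphi_t)$ is Gaussian.

Let $\mathcal G$ be the event that $\xi$ oscillates by at most $0.2$ on $[r_*,T]$, and that $\gamma$ and all $g_t,\chi_t,\xi_t-\xi_{t-1}$ with $t\le T$ are within $l$ standard deviations of zero. Then $\PP(\mathcal G^c)\le\eta^{10}$. By Lemma \ref{lem:return}(a), on $\mathcal G$ there is at most one flip in $(r_*,T+1]$. We claim that
\begin{equation}\label{eq:anti}
\PP(\mathcal G,\ |Z_t|\le y\mid X_0,\ldots,X_t)\lessapprox y\qquad(t_0\le t\le T,\ y>0).
\end{equation}
If the given labels have a flip in $(r_*,t]$, then $|Z_t|\ge0.2$ on $\mathcal G$. Otherwise, condition also on $\xi'$. The labels then restrict $\gamma$ to a half-line, and $Z_t$ is $\gamma/\|v\|$ plus a constant. A standard Gaussian conditioned on a half-line has density at most $Cl$ on $[-l,l]$. This proves \eqref{eq:anti}.

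\emph{Step 3: the error terms.} Let $t_0<t\le T$ and $q_t=\PP(\Delta_t\ne0\mid X_0,\ldots,X_{t-1})$. On $\mathcal G$, a flip at $t$ forces
\[
|Z_{t-1}|\le|Z_{t-1}-Z_{t-2}|\lessapprox\sqrt S+|\varphi_{t-1}|.
\]
Apply \eqref{eq:anti}, multiply by $q_t$ and take expectations. With \eqref{eq:level} this gives $\|q_t\|^2\lessapprox S^{3/2}+S^{0.9}\|q_t\|$, so $\|q_t\|\lessapprox S^{3/4}$.

The projection of $\Delta_t$ on the span of $X_0,\ldots,X_{t-1}$ has norm at most $2\|q_t\|$. Since $\|\Delta_t\|=2\sqrt{\delta_t}$, it follows that $\|\chi_t\|\lessapprox S^{3/4}$. Hence $|\chi_t|\le S^{0.6}$ on $\mathcal G$. Next, for any $R=\eta^{-o(1)}$, \eqref{eq:anti} gives
\begin{equation}\label{eq:bad}
\PP\big(\mathcal G,\ |\varphi_t|>S^{0.6},\ |Z_{t-1}|\le R(|\varphi_t|+\sqrt S)\big)\lessapprox S^{-0.7}\|\varphi_t\|^2\lessapprox S^{1.1}.
\end{equation}

\emph{Step 4: coupling.} Define the Gaussian walk
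\[
B_t=|Z_{t_0}|+|\Delta_{t_0+1}|+\sum_{t_0<r\le t}2\sqrt{\delta_r}\,X_{t_0+1}g_r.
\]
Let $T_B$ and $T_X$ be the first $t>t_0$ with $B_t<0$ and with $X_tZ_t<0$, respectively. For $t_0<t\le T$ we have $\PP(T_X=t)=\delta_{t+1}+O(\eta^{10})$. For $t_0<t\le T_X$, \eqref{eq:incr} gives
\[
|X_tZ_t-B_t|\le\sum_{t_0<r\le t}(|\varphi_r|+|\chi_r|).
\]
Suppose $\mathcal G$ holds, $T_B\ne T_X$, and $t=\min(T_B,T_X)\le T$. Then this sum also bounds $|B_t|$. Choose $r\in(t_0,t]$ maximizing $|\varphi_r|$. If $|\varphi_r|>S^{0.6}$, the event in \eqref{eq:bad} occurs at $r$, because $B$ oscillates by $\lessapprox\sqrt S$. Otherwise $|B_t|\le2TS^{0.6}$.

Now $B_t$ is a nonnegative variable plus an independent Gaussian of variance $\gtrapprox S$. Comparing the Gaussian density with its tail gives
\[
\PP(|B_t|\le2TS^{0.6})\lessapprox S^{0.1}\PP(B_t<0)+\eta^{10}.
\]
So the two stopping times disagree by time $T$ with probability $\lessapprox S^{1.1}+S^{0.1}\PP(T_B\le T)$. As $\PP(T_X\le T)\le S+\eta$, we first get $\PP(T_B\le T)\le2S$, and then
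\[
\sum_{t_0<t\le T}|\PP(T_B=t)-\delta_{t+1}|\lessapprox S^{1.1}.
\]
Divide $B$ by $2\sqrt S$ and probabilities by $S$. Since $\delta_{T+1}\le S^3$, the resulting walks contradict Lemma \ref{lem:walk} with $\ve=S^{0.09}$.
\end{proof}

\begin{cor}\label{cor:nondeg}
There is $K_1$ such that the following hold for all $t\ge0$, with $\epsilon_t=(t+2)^{-K_1}$.
\begin{enumerate}
\item[(a)] For real $a_{-1},\ldots,a_t$, \ $\EE\sin^2\big(a_{-1}+\sum_{r=0}^ta_r1_{\{X_r=1\}}\big)\ge\epsilon_t\max_r\sin^2a_r$.
\item[(b)] The Gram matrices of $(X_r)_{r\le t}$ and $(H_r)_{r\le t}$ have least eigenvalue at least $\epsilon_t$.
\item[(c)] $Z_t$ has density at most $1/\epsilon_t$, and $\PP(|Z_t|<b)\ge\epsilon_t\min(b,1)$ for $b>0$.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem \ref{thm:slow} and \eqref{eq:power}, $\PP(E_s)\ge s^{-C}$ for all finite $s\ge s_0$. The phases in (a) on $E_r$ and $E_{r+1}$ differ by $a_r$. Since $|\sin|$ is subadditive, this bounds $|\sin a_r|$ for $s_0\le r\le t$. Remove these terms. The remaining coefficients are bounded using the positive probability of every pattern of the first $s_0$ signs. This proves (a).

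Letting the $a_r$ tend to zero gives (b) for the $X_r$. The invertibility of $I+G^*$ gives it for the $H_r$. Thus $g_t$ has coefficient at least $(t+2)^{-C}$ in $Z_t$, which bounds the density. The last claim follows from Lemma \ref{lem:single}. Finitely many small $t$ are covered by increasing $K_1$.
\end{proof}

\subsection{A local bound for the graph}

We return to the graph. The notation $\tO$ hides an absolute power of $\ell$, which also absorbs constants depending on $c_0$.

Let $U$ be a fixed $N\times k$ matrix, $k\le\ell$, with columns $u^l$, rows $u_i$, and $u^1=\one$. Some columns, including the first, are sign vectors and are called \emph{discrete}. The others are called \emph{continuous}. Assume that $Q=U^TU/N$ has eigenvalues in $[\ell^{-K_2},\ell^{K_2}]$.

Let $u_i'$ be $u_i$ with each discrete entry $x$ replaced by $(1+x)/2$. Let $\mathbb T$ consist of the vectors $\phi$ with discrete coordinates in $\mathbb R/\pi\mathbb Z$ and continuous coordinates in $[-\sqrt N/\ell,\sqrt N/\ell]$. Call $U$ \emph{spread} if
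\begin{equation}\label{eq:spread}
\frac1N\sum_j\sin^2(\phi\cdot u_j')\ge\ell^{-K_3}\qquad\text{for all }\phi\in\mathbb T\text{ with }|\phi|\ge0.1.
\end{equation}
The absolute constants $K_2,K_3$ are chosen in the next subsection.

Let $R$ be $WU$ with independent noise $\ell^2\omega/N$ added to each entry of the continuous columns. Here $\omega$ has density proportional to $\prod_{j\ge1}\operatorname{sinc}^2(x/(6j^{3/2}))$. Its characteristic function is supported in $[-1,1]$, and its tails are $O(e^{-\sqrt x})$. The noise is used only in the analysis. We always restrict to the event that all its entries are at most $\ell^5/N$, which fails with probability at most $N^{-10}$. Densities of $R$ are taken with respect to Lebesgue measure in the continuous columns. The discrete columns lie in a translate of a lattice, where we use counting measure times the volume of a cell.

Let $Q=\Lambda\Lambda^T$ be the Cholesky factorization. For the rows of $U$ and $R$ put $\hat u_i=\Lambda^{-1}u_i$ and $\hat r_i=\Lambda^{-1}r_i$. Define
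\begin{equation}\label{eq:regress}
\beta_l=\ip{\hat r^l}{\hat u^l},\qquad g^l=\hat r^l-\sum_{j<l}\ip{\hat r^l}{\hat u^j}\hat u^j-\tfrac12\beta_l\hat u^l.
\end{equation}
In terms of rows, $r_i=\Lambda g_i+\Gamma u_i$ for a lower triangular matrix $\Gamma$.

Let $\theta_i^l$ be the nearest point of $[-L,L]$ to $g_i^l$, and set $\Upsilon_i=\frac12|\theta_i|^2+\sum_l|g_i^l-\theta_i^l|$. Let $\psi_{ij}$ be the logarithmic moment generating function of $\sqrt NW_{ij}$. Put
\begin{gather*}
t_{ij}=\frac{\theta_i\cdot\hat u_j+\theta_j\cdot\hat u_i}{\sqrt N},\qquad\Pi_{ij}=\frac{|\hat u_i|^2+|\hat u_j|^2}N,\\
\chi_{ij}=\psi_{ij}(t_{ij})-\tfrac12t_{ij}^2-\tfrac12\Pi_{ij}\log\psi_{ij}''(t_{ij}).
\end{gather*}

\begin{lem}\label{lem:local}
Suppose that $U$ is spread and $\max_i|u_i|\le B$. Suppose also that $L\ge\ell^CB$ and $\ell^CBL\le\sqrt N$ for a large absolute $C$. At any point with $\max_l\|\hat r^l\|=O(1)$, the density of $R$ is at most
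\[
e^{\tO(B^2)}\det(2\pi Q)^{-N/2}\exp\Big(-\frac N8\sum_l\beta_l^2-\sum_i\Upsilon_i+\sum_{i<j}\chi_{ij}\Big).
\]
The bound gains a factor $e^{-cN}$ if we also require that a given vertex $j_0$ has no neighbour in a given set of size at least $N/4$.
\end{lem}

\begin{proof}
\emph{Tilting.} Tilt the law of $\sqrt NW_{ij}$ exponentially with parameter $t_{ij}$. Since $|t_{ij}|\le1$, all edge probabilities stay bounded away from $0$ and $1$. At the given point, the likelihood ratio is
\[
\exp\Big(-N\sum_l\ip{\theta^l}{\hat r^l}+\sum_{i<j}\psi_{ij}(t_{ij})+\tO(1)\Big).
\]
Orthonormality of the $\hat u^l$ gives
\[
\sum_{i<j}t_{ij}^2\le N\sum_l\|\theta^l\|^2+N\sum_{l,j}\ip{\theta^l}{\hat u^j}\ip{\theta^j}{\hat u^l}.
\]
Let $\mathcal E=\sum_{i,l}|g_i^l-\theta_i^l|$. Up to $\tO(B\mathcal E/N)$, the product $\ip{\theta^l}{\hat u^j}$ is $0$ for $j<l$ and $\beta_l/2$ for $j=l$. Therefore
\[
-N\sum_l\ip{\theta^l}{\hat r^l}+\frac12\sum_{i<j}t_{ij}^2\le-\frac N8\sum_l\beta_l^2-\frac12\sum_i|\theta_i|^2-(L-\tO(B))\mathcal E.
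\]
Both claims now follow if the tilted density of $R$, conditioned on the edges at $j_0$, is everywhere at most
\begin{equation}\label{eq:sup}
e^{\tO(B^2)}\det(2\pi Q)^{-N/2}\prod_{i<j}\psi_{ij}''(t_{ij})^{-\Pi_{ij}/2}.
\end{equation}
This statement is invariant under the linear change $u_i\mapsto u_i'$. We make this change and drop the primes. Fourier inversion bounds the density by
\begin{equation}\label{eq:fourier}
\Big(\frac{\varsigma\sqrt N}\pi\Big)^{Nk}\int\prod_{i<j,\ j_0\notin\{i,j\}}\big(1-v_{ij}\sin^2(\phi_i\cdot u_j+\phi_j\cdot u_i)\big)^{1/2}d\phi,
\end{equation}
where $v_{ij}=4\varsigma^2\psi_{ij}''(t_{ij})\in[c,1]$. Each $\phi_i$ ranges over $\mathbb T$, and because of the noise its continuous coordinates can be restricted to half their range.

\emph{Localization.} Since $|\sin ja|\le j|\sin a|$, the average in \eqref{eq:spread} is at least $c\ell^{-K_3}B^{-2}$ whenever $|\phi|\ge1/(10B)$. Random sampling and a net of size $e^{O(\ell^2)}$ give a set $J$ of $\tO(B^2)$ vertices, not containing $j_0$, such that $\sum_{j\in J}\sin^2(\phi\cdot u_j)\ge\ell^4$ for all these $\phi$.

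Fix $\phi_j$ for $j\in J\cup\{j_0\}$. For any other vertex $i$, call $\phi_i$ \emph{good} if the factors in \eqref{eq:fourier} joining $i$ to $J$ have product at least $e^{-\ell^3}$. The difference $\phi$ of two good values has $\sum_{j\in J}\sin^2(\phi\cdot u_j)=O(\ell^3)$. So the good values lie in a ball of radius $1/(10B)$, which we lift to $\mathbb R^k$.

Split the integral according to the set $I$ of vertices with good values, and fix the variables outside $I$. For a pair $e$ that meets $I$ and avoids $j_0$, the phase is a linear form $a_e\cdot\phi_I$ plus a constant. It ranges over an interval shorter than $\pi$. Put $a_e=0$ for all other pairs.

\emph{Integration.} Let $\mathcal A_0(\phi)=N\sum_{i\in I}\phi_i^TQ\phi_i$ and $\mathcal A=\sum_ea_ea_e^T+N^{-3}\mathcal A_0$. We have
\[
\sum_e(a_e\cdot\phi)^2=\mathcal A_0(\phi)+\operatorname{tr}\Big[\Big(\sum_{i\in I}\phi_iu_i^T\Big)^2\Big]-\sum_{i\in I}\big(2(\phi_i\cdot u_i)^2+(\phi_i\cdot u_{j_0})^2\big).
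\]
Use coordinates in which $\mathcal A_0$ is the identity. The second form on the right has rank at most $k^2$ and norm at most $1$. The subtracted form is nonnegative with trace $\tO(B^2)$. Hence $\mathcal A-\mathrm{Id}$ has trace norm $\tO(B^2)$. Since $\mathcal A\ge N^{-3}\,\mathrm{Id}$, we get $\det\mathcal A\ge e^{-\tO(B^2)}$.

The weights $c_e=a_e^T\mathcal A^{-1}a_e\le1$ satisfy
\[
\sum_e\big|c_e-|a_e|^2\big|\le\operatorname{tr}\big(\mathcal A\,|\mathcal A^{-1}-\mathrm{Id}|\big)=\tO(B^2).
\]
Also $|a_e|^2\le\Pi_e$ and $\sum_e(\Pi_e-|a_e|^2)\le k|I^c|+\tO(B^2)$. In particular $\sum_ec_e^2=\tO(B^2)$.

Insert the Gaussian factor with quadratic form $N^{-3}\mathcal A_0$, centered in the product of the balls. This costs a bounded factor. We have
\[
c_e^{-1/2}\int_{-\pi/2}^{\pi/2}(1-v_e\sin^2x)^{1/(2c_e)}dx\le\sqrt{2\pi/v_e}\,(1+Cc_e).
\]
So Brascamp--Lieb, applied in the variables $\mathcal A^{1/2}\phi_I$, bounds the integral over $\phi_I$ by
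\begin{align*}
&e^{\tO(B^2)}\Big(\frac{(2\pi)^k}{\det NQ}\Big)^{|I|/2}\prod_ev_e^{-c_e/2}\\
&\qquad\le e^{\tO(B^2)}N^{Ck|I^c|}\Big(\frac{(2\pi)^k}{\det NQ}\Big)^{N/2}\prod_ev_e^{-\Pi_e/2}.
\end{align*}
Each remaining variable ranges over a volume at most $N^{Ck}$. Each vertex outside $I\cup J\cup\{j_0\}$ also contributes an unused factor $e^{-\ell^3}$. Summing over $I$ therefore costs only $e^{\tO(B^2)}$ in total. Since $\sum_e\Pi_e=k(N-1)$, substitution in \eqref{eq:fourier} gives \eqref{eq:sup}.
\end{proof}

\subsection{One multiplication by the adjacency matrix}

Let $x_t,y_t,\vartheta_t$ be the quantities of Lemma \ref{lem:form} after $t$ iterations. With probability $1-o(1)$,
\begin{equation}\label{eq:init}
1/\ell\le\sqrt N\,|\ip\sigma{x_0}|\le\ell,
\end{equation}
and we fix such an $x_0$. List the vectors that are multiplied by $Y$ as
\[
(u^1,u^2,\ldots)=(\one,x_0,y_0,x_1,y_1,\ldots),
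\]
with the $y_t$ as continuous columns. Put $r^l=Wu^l$ and $b_l=\lambda\ip\sigma{u^l}$, so that $Yu^l=r^l+b_l\sigma-\iota u^l$.

To describe the limit of a row, let $G'$ be a copy of $G$ built on a new independent Gaussian sequence. Let $g^\circ$ be one more independent standard Gaussian, and set
\begin{align*}
(\mathsf u^1,\mathsf u^2,\ldots)&=(1,X_0,G'H_0,X_1,G'H_1,\ldots),\\
(\mathsf r^1,\mathsf r^2,\ldots)&=(g^\circ,G'H_0,Z_0,G'H_1,Z_1,\ldots).
\end{align*}
The identity $\EE X_sZ_t=\EE H_sH_t$ shows that $\EE\mathsf u^j\mathsf r^l=\EE\mathsf r^j\mathsf u^l$. Orthonormalizing the $\mathsf u^l$ gives $1$ and the variables $\hat X_t$, $G'\hat X_t$. The corresponding combinations of the $\mathsf r^l$ are $g^\circ$, $G'\hat X_t+G'G^*\hat X_t$ and $G\hat X_t+\hat X_t$. Each is a new Gaussian plus a combination of earlier $\mathsf u^j$. Thus \eqref{eq:regress}, with expectations as inner products, yields
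\begin{equation}\label{eq:ideal}
\mathsf r=\Lambda_*\mathsf g+\Gamma_*\mathsf u,\qquad\mathsf g\text{ a standard Gaussian vector},\qquad\beta_l=0.
\end{equation}
By Corollary \ref{cor:nondeg}(b), we can choose $K_2$ so that the limiting $Q$ has eigenvalues in $[2\ell^{-K_2},\ell^{K_2}/2]$ for all $k\le\ell$.

Call the run \emph{$(k,e,B)$-typical} if the following hold.
\begin{itemize}
\item All inner products among $u^1,\ldots,u^k,r^1,\ldots,r^{k-1}$ are within $e$ of the corresponding limiting moments.
\item The matrix with these columns has rows of length at most $B$.
\item $|b_l|\le e$ for $l<k$.
\end{itemize}

\begin{lem}\label{lem:step}
There is an absolute power $\Theta$ of $\ell$ with the following property. Let $k\le\ell$, $(B+\lambda)/\sqrt N\le e\le1/\Theta$ and $\Theta B(B+\lambda)\le\sqrt N$. Outside an event of probability $N^{-2}$, if the run is $(k,e,B)$-typical, $(u^1,\ldots,u^k)$ is spread and $|b_k|\le\ell^2$, then:
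\begin{enumerate}
\item[(a)] The run is $(k+1,\Theta(e+|b_k|),\Theta(B+\lambda))$-typical. If $|b_k|\le1/\Theta$, then $(u^1,\ldots,u^{k+1})$ is spread.
\item[(b)] If $u^k=x_t$, then $|\ip\sigma{y_t}-b_k|\le\Theta e$.
\item[(c)] If $u^k=y_t$, then
\[
\big|\ip\sigma{x_{t+1}}-\sgn(b_k)\PP(|Z_t|<|b_k|)\big|\le\Theta e,\qquad|\bar x_{t+1}|\le\Theta e,
\]
and every vertex has a neighbour in each part of $x_{t+1}$.
\end{enumerate}
\end{lem}

\begin{proof}
The powers of $\ell$ hidden below do not depend on $\Theta$, which is chosen last. We may assume $\|W\|_{\rm op}\le C$, since this fails with exponentially small probability. Add the noise to the continuous columns $r^l$, which changes inner products by $\tO(1/N)$. Put $M=\ell^{C'}(B+\lambda)^2$ for a large absolute $C'$, and $L=10\sqrt M$. Then $L/\sqrt N=\tO(e)$.

\emph{Step 1: global data.} The \emph{data} of a run are $\Lambda$, $\Gamma$, the $b_l$ and $\vartheta_s$, and, for each $x_s$ among $u^1,\ldots,u^k$, the integers $N\bar x_s$, $N\ip\sigma{x_s}$ and $d_{C_\pm}$. Round the real data not determined by these integers to precision $N^{-20}$. The effect on the bound of Lemma \ref{lem:local} is negligible. There are $e^{\tO(1)}$ possible values of the data.

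Given the data, row $i$ of $R$ determines row $i$ of $(u^1,\ldots,u^{k+1})$ sequentially, by Lemma \ref{lem:form}. The only ambiguity is a sign whose noisy score lies within $2\ell^5/N$ of zero. In that case we count both choices. To have $y_s(i)$ defined on all rows, set it to $0$ if $|h^\circ_i|+|(Yx_s)_i|>\sqrt N/\ell$. Such rows will be excluded in Step 2.

By typicality and Lemma \ref{lem:form}, $\vartheta_s=\tO(e)$. Also
\begin{equation}\label{eq:linear}
y_s(i)=(Yx_s)_i+\tO\big(e(1+|h_i^\circ|+|(Yx_s)_i|)\big)
\end{equation}
whenever the last two entries are $\tO(L)$. By the symmetry $\ip{u^j}{r^k}=\ip{r^j}{u^k}$, the matrices $\Lambda,\Gamma$ are within $\tO(e)$ of $\Lambda_*,\Gamma_*$, apart from an error $\tO(|\beta_k|)$ in the last row of $\Gamma$.

These errors do not grow exponentially along a row. Write $\mathsf u=\mathsf u_{\rm disc}+\mathsf S\mathsf r$, where $\mathsf S$ copies the entries $G'H_s$. The rows of $(I-\Gamma_*\mathsf S)^{-1}\Lambda_*$ are the coefficient vectors of $g^\circ$, $G'H_s$ and $GH_s$ in $\mathsf g$, so they have length at most $2$. Hence $\|(I-\Gamma_*\mathsf S)^{-1}\|=\tO(1)$. Apply \eqref{eq:linear} to successive leading blocks. Whenever $|g_i|_\infty\le L$, we obtain
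\begin{equation}\label{eq:stable}
r_i=(I-\Gamma_*\mathsf S)^{-1}(\Lambda_*g_i+\Gamma_*u_{i,\rm disc})+\tO(e(1+|g_i|)).
\end{equation}
This holds in the first $k-1$ coordinates, and also in the last if $\beta_k=\tO(e)$. In particular $|\hat u_i|=\tO(1+|\theta_i|)$. For a typical run this last bound also holds when $|g_i|_\infty>L$, since $|u_i|\le B$.

\emph{Step 2: reduction to independent rows.} For each fixed $U$, the probability that the run produces $U$ and a given set of matrices $R$ is at most the integral of the bound of Lemma \ref{lem:local} over that set. We sum these bounds over $U$ with the data fixed. Everything factorizes over the rows except $\sum\chi_{ij}$.

Call $i$ \emph{exceptional} if $|g_i|_\infty>\ell$. Taylor's formula gives
\[
|\chi_{ij}|\le C(|t_{ij}|+\lambda/\sqrt N)(t_{ij}^2+\Pi_{ij}).
\]
The first bracket is $\tO(1/\Theta)$, and $\sum_j(t_{ij}^2+\Pi_{ij})=\tO(1+|\theta_i|^2)$. So the pairs containing an exceptional vertex $i$ contribute at most $|\theta_i|^2/4$. Give row $i$ the weight
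\[
\det(2\pi Q)^{-1/2}\exp\big(-\Upsilon_i+\tfrac14|\theta_i|^21_{\{i\text{ exceptional}\}}\big).
\]
Integrating the coordinates from last to first shows that its total mass is $1+\tO(1/N)$. Indeed, the lattice spacings are $\tO(N^{-1/2})$, so the Gaussian lattice sums have this accuracy. Ambiguous signs add mass $\tO(1/N)$, and exceptional rows add $e^{-c\ell^2}$.

Let $\mathbb Q$ be the product of the normalized row measures. Under $\mathbb Q$ the vectors $g_i$ are subgaussian up to level $L$, and the probability that some $|g_i|_\infty$ exceeds $L$ is at most $e^{-10M}$. Use quantile coupling, one coordinate at a time. Outside probability $\tO(1/N)$ for each row, $g_i^l$ is within $\tO(N^{-1/2})$ of a standard Gaussian that is independent of the earlier coordinates and of $u_i^l$.

For a pair with no exceptional vertex we have $\chi_{ij}=\tO(\lambda N^{-3/2})$, and, dropping indices,
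\[
\chi=\tfrac12(\psi''(0)-1)(t^2-\Pi)+\tfrac16\psi'''(0)(t^3-3\Pi t)+\tO(\lambda^2/N^2).
\]
With the coupled Gaussians, $t_{ij}$ is the final value of a martingale in $l$. Its increments are conditionally Gaussian and its predictable variance is $\Pi_{ij}$. Therefore $t^2-\Pi$ and $t^3-3\Pi t$ have mean zero. Let $\chi_{ij}'$ equal $\chi_{ij}$ on such pairs and $0$ otherwise. We conclude that $\EE_{\mathbb Q}\chi_{ij}'=\tO(\lambda^2/N^2)$.

Split the pairs into $N-1$ perfect matchings. Jensen's inequality over the matchings and Hoeffding's lemma within each give $\EE_{\mathbb Q}\exp(2\sum\chi_{ij}')\le e^{\tO(\lambda^2)}$. By Cauchy--Schwarz, any event $\mathcal B$ concerning the rows occurs together with the hypotheses with probability at most
\begin{equation}\label{eq:transfer}
e^M\max_{\rm data}\ e^{-N\beta_k^2/8}\,\mathbb Q(\mathcal B)^{1/2}.
\end{equation}
We may thus assume $|\beta_k|\le4\sqrt{M/N}=\tO(e)$, and ignore events of $\mathbb Q$-probability $O(e^{-4M})$. In particular all $|g_i|_\infty\le L$, and \eqref{eq:stable} gives the row bound in (a).

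\emph{Step 3: averages.} Couple row $i$ to the limit row \eqref{eq:ideal} with the same Gaussians and $X_0=x_0(i)$. By \eqref{eq:stable}, as long as the signs agree, a nonexceptional $r_i$ is within $\tO(e)$ of $\mathsf r$. A first disagreement therefore requires $|Z_s|=\tO(e)$. For the new sign in case (c), we compare instead with $\sgn(Z_t+b_k\sigma_i)$. By Corollary \ref{cor:nondeg}(c), a disagreement has probability $\tO(e)$. In case (b), \eqref{eq:linear} compares $y_t(i)$ with $G'H_t+b_k\sigma_i$.

For a uniformly chosen $i$, the pair $(\sigma_i,x_0(i))$ is uniform up to $\ell/\sqrt N\le e$. Since $Z_t$ is symmetric, the averages in (a)--(c) have the asserted $\mathbb Q$-expectations. The error is $\tO(e+|b_k|)$ in (a) and $\tO(e)$ in (b) and (c). The summands are independent and bounded by $\tO(1+|g_i|^2)$. By Bernstein's inequality, all deviations are $\tO(\sqrt{M/N})=\tO(e)$ outside $\mathbb Q$-probability $e^{-4M}$.

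In case (c), both new parts thus have at least $N/4$ vertices. The last claim of (c) follows from the extra factor in Lemma \ref{lem:local} and a union bound over $j_0$, since $M=o(N)$.

\emph{Step 4: spread.} By Hoeffding's inequality and a net, it suffices to bound the $\mathbb Q$-expectation of the average in \eqref{eq:spread} below by $3\ell^{-K_3}$ for each $\phi$. Let $\Theta_0$ be a large power of $\ell$, depending only on $K_1,K_2$.

Suppose the coordinate $\phi_*$ of some $y_s$ has $|\phi_*|\ge1/\Theta_0$. Shift $(Yx_s)_i$ by a multiple of its lattice spacing close to $\frac12\min(1/|\phi_*|,1/\Theta_0)$. Keep the signs and the other entries $(Yu^l)_i$ fixed. On $|g_i|_\infty\le\ell/2$, this changes $g_i$ by at most $\ell^{-3}$, and hence the weight by a bounded factor. It changes $y_s(i)$ by $1+o(1)$ times the shift and leaves the rest of $u_i$ unchanged. The phase moves by an amount between $c\Theta_0^{-2}$ and $1$. So the expectation is at least $c\Theta_0^{-4}$.

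Otherwise, the continuous coordinates contribute $O(\ell/\Theta_0)$ to the phase in $L^2$, and some discrete coordinate is at distance at least $1/\ell$ from zero. The signs agree with the limit outside probability $\tO(1/\Theta)$, so Corollary \ref{cor:nondeg}(a) applies. In both cases the lower bound depends only on $K_1,K_2$. This fixes $K_3$.
\end{proof}

\subsection{Main result}

It remains to treat the last iterations and to assemble the pieces.

\begin{lem}\label{lem:end}
With probability $1-o(1)$ the following holds for every sign vector $x$, with $m=\ip\sigma x$ and $y$ as in Lemma \ref{lem:form}. Suppose that $|\bar x|\le1/\ell$, every vertex has a neighbour in each part, and either
\begin{enumerate}
\item[(i)] $\lambda|m|\ge\ell^2$, or
\item[(ii)] $\lambda^2|m|\ge\ell^2/2$ and $\ip\sigma y/(\lambda m)\ge1/2$.
\end{enumerate}
Then the algorithm started at $x$ terminates at $\pm\sigma$ within $O(\ell/\log\lambda)$ iterations.
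\end{lem}

\begin{proof}
With high probability $\|W\|_{\rm op}\le C$ and $\|W\one\|_\infty,\|W\sigma\|_\infty\le\ell$. By symmetry take $m>0$. Then $f_\pm=\pm\alpha_\pm\lambda m\sigma+w_\pm$, with scalars $\alpha_\pm=1+o(1)$ and $\|w_\pm\|\le C$. We claim that for some $a\in[\lambda m,C\lambda m]$,
\begin{equation}\label{eq:end}
\|y-a\sigma\|\le o(\lambda m)+C\ell,\qquad|\vartheta|\le o(\lambda^2m^2)+C(\lambda m+\ell).
\end{equation}
For Lloyd's algorithm this is immediate. For DER, note that $\lambda/\nu=(p-q)/(p+q)\le1-c$. Without the $w_\pm$, \eqref{eq:der} and \eqref{eq:theta} give the claim with $a=\nu\operatorname{artanh}(\lambda m/\nu)$, because $\sigma$ is balanced. To restore the $w_\pm$, use the following bounds for $z\ge-1+1/N$ and $|z_0|\le1-c$:
\[
\Big|\log\frac{1+z}{1+z_0}\Big|\le C\ell|z-z_0|,\qquad|F(z)-F(z_0)|\le C|z_0||z-z_0|+C\ell|z-z_0|^2.
\]

By \eqref{eq:end}, (i) implies (ii). The score vector is
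\[
\lambda\ip\sigma y\sigma+(W-\iota I)y+\vartheta\one.
\]
The coefficient of $\sigma$ is at least $\lambda^2m/2$, and the other terms have norm $o(\lambda^2m)$. So the next partition misclassifies $o(N)$ vertices.

Now let $x$ misclassify a fraction $\epsilon=o(1)$. All $d(j,C_\pm)$ are then at least $cN$, so the logarithms in \eqref{eq:der} are Lipschitz. Thus $\|y(x)-y(\sigma)\|\le C\lambda\sqrt\epsilon$, and \eqref{eq:end} still holds.

We also have $\|Wy(\sigma)\|_\infty\le C\lambda\ell$ with high probability. Indeed, $y_j(\sigma)$ is $(Y\sigma)_j$ for Lloyd's algorithm. For DER it is $\frac\nu2\log(d(j,P_1)/d(j,P_2))$ plus a common constant of size $O(1)$. Both expressions are $O(\lambda)$. Deleting the edges at a vertex $i\ne j$ changes them by $O(N^{-1/2})$ and makes them independent of row $i$. Hoeffding's inequality gives the bound.

A vertex can therefore be misclassified next only if its entry of $(W-\iota I)(y(x)-y(\sigma))$ exceeds $\lambda^2/4$ in absolute value. The new error fraction is at most $C\epsilon/\lambda^2$. Iterating proves the lemma, and the case $\epsilon=0$ shows that $\sigma$ is a fixed point.
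\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Enlarge $\Theta\ge\ell^2$ so that, by Corollary \ref{cor:nondeg}(c),
\[
2b/\Theta\le\PP(|Z_t|<b)\le\Theta b/2\qquad(t\le\ell,\ 0<b\le\ell^2).
\]
Choose $K$ so that $\lambda\ge\Theta^{200}$. Put $B_1=B_2=B_3=\ell^2$, and $B_{k+1}=\Theta(B_k+\lambda)$ for $k\ge3$. A union bound lets us apply Lemma \ref{lem:step} with $B=B_k$ for all $k$ and all dyadic $e$. Hence we may use a random $e$, at the cost of a factor $2$.

\emph{The start.} Since $x_0$ is independent of the graph, Hoeffding's inequality shows that with high probability the rows of $(u^1,u^2,u^3,r^1,r^2)$ have length at most $\ell^2$. With Lemma \ref{lem:form} it also gives $\ip\sigma{y_0}=b_2+\tO(N^{-1/2})$. By \eqref{eq:init},
\[
b_1=0,\qquad|b_2|\le\frac{\lambda\ell}{\sqrt N},\qquad b_3=(1+o(1))\lambda b_2,\qquad|b_3|\ge\frac{\lambda^2}{2\ell\sqrt N}.
\]
If $|b_3|>\ell^2$, Lemma \ref{lem:end}(ii) applies to $x_0$. Otherwise $\lambda\le N^{1/4}\ell^2$. Apply Lemma \ref{lem:step} for $k=1,2$, starting from $e=2\lambda/\sqrt N$. It shows that $(u^1,u^2,u^3)$ is spread and that the run is $(3,e_3,B_3)$-typical, with $e_3=C\Theta^2\lambda/\sqrt N\le|b_3|/\Theta^4$.

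\emph{Amplification.} Suppose $k\ge3$, the run is $(k,e_k,B_k)$-typical, $(u^1,\ldots,u^k)$ is spread, and
\begin{equation}\label{eq:invariant}
\frac{B_k+\lambda}{\sqrt N}\le e_k\le\frac{|b_k|}{\Theta^4},\qquad|b_k|\le\ell^2.
\end{equation}
Parts (b) and (c) of Lemma \ref{lem:step} give
\begin{equation}\label{eq:growth}
\lambda|b_k|/\Theta\le|b_{k+1}|\le\Theta\lambda|b_k|.
\end{equation}
By part (a), the run is $(k+1,e_{k+1},B_{k+1})$-typical with $e_{k+1}=2\Theta|b_k|$. If $|b_{k+1}|\le\ell^2$, then \eqref{eq:growth} gives $|b_k|\le1/\Theta$. So the columns remain spread, and \eqref{eq:invariant} holds at $k+1$.

The induction thus continues until the first $k_*$ with $|b_{k_*}|>\ell^2$. Each step gains a factor at least $\sqrt\lambda$, so $k_*\le5+\ell/\log\lambda$.

We must check the condition $\Theta B_k(B_k+\lambda)\le\sqrt N$ along the way. If $\lambda\le N^{1/5}$, it holds because $B_k\le(2\Theta)^k\lambda=\tO(N^{0.21})$ in this range of $k$. If $N^{1/5}<\lambda\le N^{1/4}\ell^2$, it holds for $k\le3$, and \eqref{eq:growth} already gives $|b_4|>\ell^2$.

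\emph{Conclusion.} If $u^{k_*}=x_t$, then Lemma \ref{lem:step}(c) shows that $x_t$ satisfies the hypotheses of Lemma \ref{lem:end}(i). If $u^{k_*}=y_t$, then $x_t$ satisfies those of Lemma \ref{lem:end}(ii). Indeed, $\ip\sigma{y_t}=(1+o(1))b_{k_*-1}$, we have $|\bar x_t|\le e_{k_*-1}$, and the row bound $B_{k_*}=o(\sqrt N)$ gives every vertex a neighbour in each part. In both cases the algorithm terminates at $\pm\sigma$ after $O(\ell/\log\lambda)$ iterations in total.

Finally, the upper bound in \eqref{eq:growth} gives $k_*\ge c\ell/\log\lambda$. Every $x_t$ listed before $u^{k_*}$ has $|\ip\sigma{x_t}|\le\ell^2/\lambda<1$. This proves the lower bound on the number of iterations.
\end{proof}

\end{document}
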